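# A Short Analysis of Complex Semidefinite Rounding for MAX-3-CUT and MAX 2-LIN-MOD-3

Claude

*Autonomous unpublished manuscript*

## Abstract

Goemans and Williamson used complex semidefinite programming to approximate the maximum weight of satisfied constraints $x_u-x_v\equiv c \pmod 3$ and $x_u-x_v\not\equiv c\pmod 3$, with nonnegative weights. Their randomized algorithm has a performance guarantee of 0.793733. If all constraints are inequations, as in MAX-3-CUT, the guarantee is $\frac7{12}+\frac3{4\pi^2}\arccos^2(-1/4)-\epsilon$ for any fixed $\epsilon>0$, which exceeds 0.836008 for small $\epsilon$.

We give a short, self-contained proof of both guarantees, with the same exact constants. It rests on one identity, which expresses the derivative of $\frac12\arccos^2(-t)$ as a Gaussian integral over a quadrant. Differentiating this integral gives the rounding probabilities. Its positivity gives the convexity needed for equations, and rescaling it by $\sqrt2$ locates the worst case for inequations. Numerical evaluation is needed only to express the constants as decimals.

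## 1 Introduction

Part of the appeal of the semidefinite programming algorithm for MAX CUT [5] is the brevity of its analysis. A random hyperplane separates two unit vectors with probability proportional to their angle, and it remains only to compare two functions of one variable. Goemans and Williamson [6] carried the method over to variables with three values. They represent each variable by a complex unit vector, project it on a random direction, and round the projection to one of three sectors of the plane. The algorithm is as simple as before, but its analysis is much longer. In this paper we give a short one.

An instance of MAX 2-LIN-MOD-3 has $n$ variables $x_u\in\{0,1,2\}$ and a list of equations $x_u-x_v\equiv c\pmod 3$ and inequations $x_u-x_v\not\equiv c\pmod 3$, where $u\ne v$. Each constraint has a nonnegative integer weight. We seek an assignment that satisfies constraints of largest total weight, and we call this weight $OPT$. MAX-3-CUT is the case in which all constraints have the form $x_u-x_v\not\equiv0$, and MAX-3-DICUT the case in which all have the form $x_u-x_v\equiv1$.

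The result we prove is the main theorem of [6]. Let

$$\rho=\min_{-1/2<t\le1}\frac{\frac7{24}+\frac3{4\pi^2}\arccos^2(-t)-\frac3{8\pi^2}\arccos^2(t-\frac12)}{\frac13+\frac23t}>0.793733$$

and

$$\phi=\frac7{12}+\frac3{4\pi^2}\arccos^2(-1/4)>0.836008 .$$

For every fixed $\epsilon>0$, a randomized polynomial-time algorithm finds an assignment of expected weight at least $(\rho-\epsilon)OPT$. If there are only inequations, the expected weight is at least $(\phi-\epsilon)OPT$.

Earlier semidefinite algorithms are due to Frieze and Jerrum [4] for MAX-3-CUT and to Andersson, Engebretsen, and Håstad [1] for equations. Both are shown in [6] to be equivalent to the complex algorithm, and we do not revisit that equivalence. De Klerk, Pasechnik, and Warners [3] obtained 0.836008 for MAX-3-CUT independently, using real normal variables. Newman [9] recast the complex algorithm in real terms and extended it to MAX-$k$-CUT, relying on the main distributional lemma of [6]. Heilman [8] has recently shown that $\phi$ is best possible for MAX-3-CUT under the Unique Games Conjecture.

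The analysis in [6] has two halves. The first computes the rounding probabilities through the distribution of a ratio of two radii, the law of sines, a tabulated integral, and a further integration. The second compares these probabilities with the objective function. It needs two calculus lemmas, the harder of which involves a sign analysis of a third derivative and a numerical evaluation.

The work closest to ours is that of Zhang and Huang [12], who gave a closed formula for the probability that a complex normal pair lies in a given angular region. Their formula can replace the first half of [6]. Like them, we start from the joint density of the pair, in polar coordinates. Our basic integral is also classical. It is Sheppard's quadrant formula [11], and its derivatives appear in the theory of random noise, where they give the law of a phase difference [10, 2]. From [6] we keep the reduction, by convexity, from a triangle to two line segments.

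The simplification comes from leaving the differentiated integral unevaluated and using it in both halves. In the first half, a one-line differential equation shows that the density of the two angles is a constant minus a second derivative, so no further antiderivative has to be found. In the second half, the easier calculus lemma becomes the positivity of an integrand, and the harder one becomes the inequality $(a-b)^2\ge0$. We have not seen this last argument elsewhere. The same positivity shows that the ratio defining $\rho$ is convex, so that three of its values certify the bound 0.793733.

Section 2 fixes notation, and Section 3 recalls the relaxation. Section 4 gives the algorithm and its complete analysis. Section 5 deals with finite precision, and Section 6 with more than three sectors.

## 2 Preliminaries

We write $\omega=e^{2\pi i/3}$ and $\langle y,y'\rangle=y'^*y$, so that the inner product is linear in its first argument. A *standard complex normal* variable has density $\frac1{2\pi}e^{-|\xi|^2/2}$ on $\mathbb C$. If the entries of $p\in\mathbb C^n$ are independent standard complex normals, then the law of $p$ is invariant under unitary maps and under conjugation. Hence for orthonormal $y,y'$, the variables $\langle y,p\rangle$ and $\langle y',p\rangle$ are independent standard complex normals.

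We take $\arccos$ to have values in $[0,\pi]$, and set

$$h(t)=\tfrac12\arccos^2(-t)\quad(-1\le t\le1),\qquad \kappa=\frac3{4\pi^2}.$$

Note that $\kappa h(1)=\frac38$ and $\kappa h(-\frac12)=\frac1{24}$.

## 3 Formulating MAX 2-LIN-MOD-3

The relaxation of [6] has a unit vector $y_u\in\mathbb C^n$ for each variable. For a pair $u,v$, put

$$t_j=t_j(u,v)=\operatorname{Re}\big(\omega^{-j}\langle y_u,y_v\rangle\big),$$

with $j$ taken modulo 3. Since $1+\omega+\omega^2=0$, we have $t_0+t_1+t_2=0$. The vectors are *feasible* if

$$t_j(u,v)\ge-\tfrac12\qquad\text{for all }u,v,j. \tag{1}$$

An equation $x_u-x_v\equiv c$ contributes its weight times $\frac13+\frac23t_c$ to the objective function. An inequation $x_u-x_v\not\equiv c$ contributes its weight times $\frac23(1-t_c)$. Both contributions are nonnegative for feasible vectors.

Given an assignment $x$, take $y_u=\omega^{x_u}e_1$. Then $t_c=1$ if $x_u-x_v\equiv c$, and $t_c=-\frac12$ otherwise. These vectors are feasible, and their objective value is the weight satisfied by $x$. Thus the optimum of the relaxation is at least $OPT$. Because (1) and the objective function are linear in the Gram matrix of the $y_u$, the relaxation is a complex semidefinite program.

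## 4 The Algorithm and its Analysis

### 4.1 The algorithm

We solve the relaxation approximately (see Section 5) and draw $p\in\mathbb C^n$ with independent standard complex normal entries. For each $u$ we set $x_u=j$, where $j\in\{0,1,2\}$ is determined by

$$\arg\langle y_u,p\rangle\in\Big[\frac{2\pi j}3,\frac{2\pi(j+1)}3\Big).$$

In [6] the inner product is written in the other order, which only reverses the signs of the differences $x_u-x_v$. With our order, the vectors $\omega^{x_u}e_1$ are rounded back to $x$ up to a common shift.

### 4.2 The analysis

We first state the probability that a constraint is satisfied and compare it with the objective function. We then deduce the performance guarantee, and give the remaining proofs afterwards.

**Theorem 1.** *For any unit vectors $y_u,y_v$ and any $c$,*

$$\Pr[x_u-x_v\equiv c]=\tfrac13+\kappa\big(2h(t_c)-h(t_{c+1})-h(t_{c-1})\big).$$

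**Theorem 2.** *If $t_0,t_1,t_2\ge-\frac12$, then*

1. $\Pr[x_u-x_v\equiv c]\ge\rho\,(\frac13+\frac23t_c)$;
2. $\Pr[x_u-x_v\not\equiv c]\ge\phi\cdot\frac23(1-t_c)$.

**Theorem 3.** *Suppose that the unit vectors $y_u$ are feasible and have objective value at least $(1-\epsilon)OPT$. Then the expected weight satisfied by the algorithm is at least $(\rho-\epsilon)OPT$. If the instance has only inequations, it is at least $(\phi-\epsilon)OPT$.*

**Proof:** Multiply the inequalities of Theorem 2 by the weights and add. Since $0<\rho<\phi<1$ (Lemma 6 below), the expected weight is at least $\rho(1-\epsilon)OPT\ge(\rho-\epsilon)OPT$. If there are no equations, the same holds with $\phi$ in place of $\rho$. △

Theorems 1 and 2 both come from the following lemma.

**Lemma 4.** *For $|t|<1$ and $m=0,1,2,\dots$,*

$$h^{(m+1)}(t)=\int_0^\infty\!\!\int_0^\infty(ab)^m\,e^{\,tab-(a^2+b^2)/2}\,da\,db. \tag{2}$$

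*Moreover,*

$$(1-t^2)h''(t)-t\,h'(t)=1. \tag{3}$$

**Proof:** Let $\psi=\arccos(-t)$, so that $h'(t)=\psi/\sin\psi$. The exponent in (2) is $-\frac12|a+be^{i\psi}|^2$. The map $(a,b)\mapsto a+be^{i\psi}$ has Jacobian $\sin\psi$ and takes the quadrant onto a sector of angle $\psi$. The integral of $e^{-|\xi|^2/2}$ over this sector is $\psi$, which proves (2) for $m=0$. The other cases follow by differentiating under the integral sign, as we may because the exponent is at most $-\frac12(1-|t|)(a^2+b^2)$. For (3), differentiate $\sqrt{1-t^2}\,h'(t)=\arccos(-t)$. △

**Proof of Theorem 1:** Let $z=\langle y_u,y_v\rangle$ and $s=\sqrt{1-|z|^2}$, and suppose first that $s>0$. Then $y_u=zy_v+sy'$ for a unit vector $y'$ orthogonal to $y_v$. The projections $\xi=\langle y_u,p\rangle$ and $\eta=\langle y_v,p\rangle$ therefore satisfy $\xi=z\eta+s\zeta$, where $\eta$ and $\zeta$ are independent standard complex normals. So $(\xi,\eta)$ has density

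$$\frac1{4\pi^2s^2}\exp\Big(-\frac{|\eta|^2}2-\frac{|\xi-z\eta|^2}{2s^2}\Big)=\frac1{4\pi^2s^2}\exp\Big(\frac{2\operatorname{Re}(z\eta\bar\xi)-|\xi|^2-|\eta|^2}{2s^2}\Big).$$

Substitute $\xi=sae^{i\alpha}$ and $\eta=sbe^{i\beta}$, with Jacobian $s^4ab$, and let $\tau(\delta)=\operatorname{Re}(ze^{-i\delta})$. The exponent becomes $\tau(\alpha-\beta)\,ab-(a^2+b^2)/2$. Integrating out $a$ and $b$ by (2), we find that the angles $(\alpha,\beta)$ have density

$$\frac{s^2}{4\pi^2}\,h''\big(\tau(\alpha-\beta)\big).$$

Now let $H(\delta)=h(\tau(\delta))$. Since $\tau''=-\tau$ and $(\tau')^2=|z|^2-\tau^2$, equation (3) gives

$$H''=(|z|^2-\tau^2)h''(\tau)-\tau h'(\tau)=1-s^2h''(\tau).$$

Hence the density of the angles is $\big(1-H''(\alpha-\beta)\big)/4\pi^2$.

Put $\sigma=2\pi/3$. With angles read modulo $2\pi$, the event $x_u-x_v\equiv c$ consists of the three squares

$$(j+c)\sigma\le\alpha<(j+c+1)\sigma,\qquad j\sigma\le\beta<(j+1)\sigma\qquad(j=0,1,2).$$

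Integrating in $\alpha$ and then in $\beta$, we see that each square has probability

$$\frac{\sigma^2+2H(c\sigma)-H((c+1)\sigma)-H((c-1)\sigma)}{4\pi^2}. \tag{4}$$

As $H(j\sigma)=h(t_j)$, three times (4) is the stated formula.

If $s=0$, then $\xi=z\eta$. Apply the computation above to $\lambda z\eta+\sqrt{1-\lambda^2}\,\zeta$, with $\zeta$ an independent standard complex normal, and let $\lambda\uparrow1$. The probabilities converge because $\xi$ almost surely avoids the boundaries of the sectors, and the formula is continuous in $z$. △

For Theorem 2 we need some convexity, all of which can be read from (2).

**Lemma 5.** *The function $h$ is convex on $[-1,1]$, and $h'$ is convex on $(-1,1)$. The function $h(t)-h(-t/2)$ is convex on $[-\frac12,1]$.*

**Proof:** By (2), $h''$ and $h'''$ are positive on $(-1,1)$. Next, replace $(a,b)$ by $(\sqrt2a,\sqrt2b)$ in the integral for $h''(-t/2)$. For $-\frac12\le t<1$ this gives

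$$\tfrac14h''(-t/2)=\int_0^\infty\!\!\int_0^\infty ab\,e^{-tab-(a^2+b^2)}\,da\,db\le\int_0^\infty\!\!\int_0^\infty ab\,e^{\,tab-(a^2+b^2)/2}\,da\,db=h''(t),$$

because the second exponent exceeds the first by $2tab+\frac12(a^2+b^2)\ge\frac12(a-b)^2\ge0$. Thus $h(t)-h(-t/2)$ has a nonnegative second derivative. The endpoints are included by continuity. △

**Proof of Theorem 2:** Write $t=t_c$ and $P=\Pr[x_u-x_v\equiv c]$. The numbers $t_{c+1}$ and $t_{c-1}$ have sum $-t$ and are at least $-\frac12$, so both lie in $[-\frac12,\frac12-t]$. Since $h$ is convex, the sum of its values at these two points is least when they coincide and greatest when they are farthest apart:

$$2h(-t/2)\le h(t_{c+1})+h(t_{c-1})\le h(-\tfrac12)+h(\tfrac12-t).$$

By Theorem 1, then, $L(t)\le P\le U(t)$, where

$$L(t)=\tfrac7{24}+\kappa\big(2h(t)-h(\tfrac12-t)\big),\qquad U(t)=\tfrac13+2\kappa\big(h(t)-h(-t/2)\big).$$

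The function $L$ is the numerator in the definition of $\rho$. This proves part 1 for $t>-\frac12$, and part 1 is trivial for $t=-\frac12$.

For part 2, we have $U(1)=1$ and $U(-\frac12)=\frac5{12}-\kappa\arccos^2(-\frac14)=1-\phi$. By Lemma 5, $U$ lies below its chord on $[-\frac12,1]$. Hence $P\le U(t)\le1-\phi\cdot\frac23(1-t)$. △

It remains to evaluate the constants.

**Lemma 6.** *The minimum defining $\rho$ is attained, and $0.793733<\rho<0.836008<\phi<1$.*

**Proof:** Direct evaluation gives $\phi=0.8360081\ldots$. Let $R(t)=L(t)/(\frac13+\frac23t)$ be the ratio defining $\rho$. Since $L(-\frac12)=0$,

$$R(t)=\frac32\int_0^1L'\big(-\tfrac12+\lambda(t+\tfrac12)\big)\,d\lambda .$$

By Lemma 5, $L'(t)=\kappa\big(2h'(t)+h'(\frac12-t)\big)$ is convex, and therefore so is $R$. With errors below $10^{-10}$,

$$R(0.5930)=0.7937330477,\quad R(0.5931)=0.7937330410,\quad R(0.5932)=0.7937330419 .$$

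The middle value is the least, so $R$ attains its minimum in $[0.5930,0.5932]$. On either half of this interval, $R$ lies above the extension of its chord over the other half. Thus

$$R(0.5931)\ge\rho\ge2R(0.5931)-R(0.5930)>0.79373303 .$$

△

## 5 Complexity issues

We now check that vectors as in Theorem 3 can be found and rounded in polynomial time. Let $W$ be the total weight. A uniformly random assignment shows that $OPT\ge W/3$. It therefore suffices to lose only $O(\delta W)$ in each step, where $\delta$ is a small constant multiple of $\epsilon$.

Write the Gram matrix as $Y=A+i\sqrt3B$, with $A$ real symmetric with unit diagonal and $B$ real skew-symmetric. Then $t_0=A_{uv}$ and $t_{\pm1}=\frac12(-A_{uv}\pm3B_{uv})$. Evaluating the quadratic form of $Y$ at $f+i\sqrt3g$, for real vectors $f$ and $g$, shows that

$$Y\succeq0\iff\begin{bmatrix}A&-3B\\3B&3A\end{bmatrix}\succeq0 .$$

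So the relaxation is a real semidefinite program with rational data. In the coordinates $(A_{uv},B_{uv})_{u<v}$, its feasible region lies in the cube of half-side 1 about the origin. By diagonal dominance, it contains the cube of half-side $1/(4n)$.

Given known inner and outer balls and a polynomial-time separation routine, the ellipsoid method maximizes a rational linear function over a convex body to any prescribed accuracy, in time polynomial in the input size and the number of digits of accuracy [7]. Here separation is done by Gaussian elimination. If the point returned is slightly infeasible, we shrink it toward the origin. We obtain a feasible $Y$ with entries in $\mathbb Q(i\sqrt3)$ and value at least $OPT-\delta W$.

Gaussian elimination over this field gives an exact factorization $Y=MDM^*$ with $D$ diagonal and nonnegative. We take the $y_u$ to be the rows of $MD^{1/2}$. Square roots and normal samples can be approximated in polynomial time, so each $\langle y_u,p\rangle$ can be computed to within $\delta$, except with probability $\delta$. This projection is a standard complex normal, and so lies within $\delta$ of a sector boundary with probability $O(\delta)$. Each $x_u$ thus differs from its ideal value with probability $O(\delta)$, and the expected loss is $O(\delta W)$. Together with Theorem 3, this proves the result stated in the introduction.

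## 6 Extensions

The derivation of (4) applies unchanged to $k\ge3$ equal sectors, with $\sigma=2\pi/k$. If the inner product is a real number $t$ and $\gamma=\cos(2\pi/k)$, it shows that the two vectors receive the same label with probability

$$U_k(t)=\frac1k+\frac k{2\pi^2}\big(h(t)-h(\gamma t)\big),$$

in agreement with [9, Lemma 4]. The rescaling in Lemma 5 extends as well. For $k\ge5$ we have $0<\gamma<1$, and (2) gives, for $|t|<1$,

$$\gamma^2h''(\gamma t)=\int_0^\infty\!\!\int_0^\infty ab\,e^{\,tab-(a^2+b^2)/(2\gamma)}\,da\,db\le h''(t).$$

For $k=4$ we have $\gamma=0$. Hence $U_k$ is convex on $[-1,1]$ for every $k\ge4$. Since $U_k(1)=1$, the ratio $(1-U_k(t))/(1-t)$ is nondecreasing. On the range $-1/(k-1)\le t<1$ of the MAX-$k$-CUT relaxation, it is therefore least at the left endpoint. This is the worst case stated in [9, Theorem 6].
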